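# Variance decompositions for coalitions in extensive-form games, with optimal model-free estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud and Laber gave a formula for the variance in a game's outcome that is explained by one player's actions. We extend it to every set of players and to every interaction between players. For a fixed number $k$ of players with perfect recall and behavioral strategies, the formulas can be evaluated in time $O(N\log^{k-1}N)$ on a tree with $N$ nodes. We also give an unbiased estimator that needs no value function, opponent model or tuning parameter. For one player, its risk is within a universal constant of the minimax risk, in each game, against each opponent profile and at each sample size $\nu$. For $k$ players it is within a factor $O(\log^{k-1}\nu)$, and a simple game shows that this exponent is sharp for the estimator.

## 1 Introduction

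Whether a game is decided by its players or by luck matters to those who design it and to those who regulate it. An answer based on recorded play requires a quantity to measure and some assurance that the records suffice to measure it.

Many proposals compare results across a population of players [2, 3, 4]. Cloud and Laber [1] instead fix the strategies and ask how much of the variance in the outcome is explained by the actions of one player, who may be chance. Their main result is a closed form for this variance component, computable in linear time when the player has perfect recall and uses a behavioral strategy. They point out that it misses interactions between chance and the other players. They also give an estimator and prove it consistent, without a rate, assuming that the value functions and the opponents' reach probabilities are known. They warn that estimating those probabilities is unreliable when there are many information states.

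We strengthen both the formula and the estimator. Theorem 1 gives the components of all coalitions and all interactions, with a near-linear algorithm. Theorem 2 gives an estimator that uses only the outcomes and the coalition's own records. For a single player, it determines the minimax risk up to a universal constant in every game, and shows that this estimator attains it. Theorem 3 shows that the logarithmic loss for coalitions is real and that perfect recall is needed.

The decomposition into interactions is that of Hoeffding [5] and Sobol' [6]. Sobol's sampling method replays a system with some inputs frozen; our formula replaces the replay by a reweighting of independent plays. The algorithm applies multidimensional divide-and-conquer [7] to sequence-form trees [8]. A related sum over two trees is computed in [9].

Quadratic functionals are commonly estimated by quadratic statistics tuned to the model [10, 11, 12]. Our estimator has no such tuning, and is optimal because of the structure that perfect recall imposes. For a single move, our rates resemble those of collision tests [13] and of instance-optimal identity testing [14]. The norm $\kappa$ below is a Peetre $K$-functional, a tool brought to that subject in [15]. One step of our lower bound borrows the arcsine argument of Nesterov [16].

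## 2 Extensive-form games

We follow the notation of [1]. A game is a finite tree with $N$ nodes and a set $\mathcal Z$ of terminal histories. Each internal node belongs to one of the players $1,\dots,n$ or to the chance player $\mathrm c$. The nodes of player $i$ are partitioned into information states $u\in\mathcal U^i$, each with an action set $\mathcal A(u)$. The information states of chance are single nodes.

When the play ends at $z$, the outcome $Y$ is drawn from a distribution that depends only on $z$ and has mean $r(z)$. This includes deterministic rewards. A noisy reward amounts to a hidden final move by an additional player who belongs to no coalition.

Player $i$ has *perfect recall* if all nodes of an information state are preceded by the same list of that player's information states and actions. Such a player has an *information tree*. Its nodes are the information states and the *sequences*, which are the root $\varnothing$ and the pairs $ua$ with $a\in\mathcal A(u)$. The parent of $ua$ is $u$, and the parent of $u$ is the player's last sequence before $u$. We write $x^i(z)$ for the player's last sequence along $z$, and $\wedge$ for the lowest common ancestor.

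## 3 Variance decompositions for coalitions

### 3.1 Actions as random variables

Let $A(u)$ be the action that would be taken at $u$, and let $\mathbf A^i=[A(u)]_{u\in\mathcal U^i}$. Fix a *coalition*, meaning a set $S$ of $k\ge1$ players, possibly including chance. Write $\mathbf A^S$ for its actions and $\mathbf A^{-S}$ for all others. We assume that the vectors $\mathbf A^i$, $i\in S$, and $\mathbf A^{-S}$ are mutually independent. Players outside $S$ may be correlated with each other.

Let $I^i_z$ indicate that player $i$ selects all of its actions along $z$, and put $\eta^i(z)=P(I_z^i=1)$. Define $\eta^{-S}(z)$ in the same way for the outsiders jointly. The realized history $Z$ has law $\eta(z)=\eta^{-S}(z)\prod_{i\in S}\eta^i(z)$. We discard histories, actions and information states of probability zero.

Call a player *standard* if it has perfect recall and its variables $A(u)$ are independent, with laws $\pi^i(\cdot|u)$. This is the hypothesis of [1]. For a node $y$ of a standard player's information tree, let $\mathbb 1_y(z)$ indicate that $z$ passes through $y$, and let $\eta(y)=E\mathbb 1_y(Z)$. Let $\eta^i(y)$ be the product of the player's own action probabilities up to $y$, and put $\eta^{-i}(y)=\eta(y)/\eta^i(y)$.

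### 3.2 Variance decomposition

The variance component of $S$ is $\theta_S=V[E(Y|\mathbf A^S)]$. The interaction components $\iota_T$ are determined by requiring $\theta_{S'}=\sum_{\emptyset\ne T\subseteq S'}\iota_T$ for all $S'\subseteq S$. Define

$$K^i(z,z')=\frac{P(I_z^i=I_{z'}^i=1)}{\eta^i(z)\eta^i(z')},\qquad K=\prod_{i\in S}K^i,\qquad L=K-1 .$$

For a standard player, put $\xi_{ua}=\mathbb 1_{ua}/\pi^i(a|u)-\mathbb 1_u$.

**Theorem 1.** *Let $(Z,Y)$ and $(Z',Y')$ be independent plays. With no assumption on recall or on dependence within a player's actions,*

$$\theta_S=E[YY'L(Z,Z')],\qquad \iota_S=E\Big[YY'\prod_{i\in S}\big(K^i(Z,Z')-1\big)\Big]\ge0. \tag{3.1}$$

*If every member of $S$ is standard, then*

$$K^i(z,z')=F^i\big(x^i(z)\wedge x^i(z')\big), \tag{3.2}$$

*where $F^i(\sigma)=1/\eta^i(\sigma)$ at sequences and $F^i(u)=0$ at information states. In that case*

$$\iota_S=\sum_{(u_i,a_i)_{i\in S}}\ \prod_{i\in S}\frac{\pi^i(a_i|u_i)}{\eta^i(u_i)}\ \Big(E\Big[Y\prod_{i\in S}\xi_{u_ia_i}(Z)\Big]\Big)^2 . \tag{3.3}$$

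*Moreover, for fixed $k$, both $\theta_S$ and $\iota_S$ can be computed from the tree, the members' policies, $\eta$ and $r$ in $O(N\log^{k-1}N)$ unit-cost operations.*

The formulas are derived in Appendix A and the algorithm is given in Appendix B.

For $S=\{i\}$, the expectation in (3.3) equals $\eta(u)[q(u,a)-v(u)]$, where $q$ and $v$ are the mean outcomes given $ua$ and given $u$. This recovers the formula and running time of [1]. In a two-player game with chance and standard players, all seven components $\iota_T$ take $O(N\log N)$ operations, since the three-way term follows by subtraction from $V[r(Z)]$.

### 3.3 Estimation

From now on $|Y|\le1$. Given $\nu\ge2$ independent plays, estimate $\theta=\theta_S$ by

$$\hat\theta=\frac1{\nu(\nu-1)}\sum_{j\ne l}Y_jY_l\,L(Z_j,Z_l). \tag{3.4}$$

For standard members, (3.2) shows that $\hat\theta$ needs only the outcomes, the members' information states and actions, and the probabilities with which those actions were chosen. The algorithm of Appendix B computes it on the prefix trees of these records.

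We compare $\hat\theta$ with estimators that see the whole of each history $Z_j$ and know the tree and every player's strategy. Fix the tree and the strategies, and set

$$R_\nu=\inf_{\tilde\theta}\,\sup E|\tilde\theta-\theta|,\qquad \hat R_\nu=\sup E|\hat\theta-\theta|,$$

where the suprema run over all reward distributions on $[-1,1]$. With norms taken under $\eta$ or $\eta\otimes\eta$, define

$$\kappa(H)=\min_{H=H_1+H_2}\Big\{\|H_1\|_1+\frac{\|H_2\|_2}{\nu}\Big\},$$

$$\omega=\max\big\{E[f(Z)L(Z,Z')h(Z')]:\ |f|\le1,\ |h|\le1,\ \|h\|_2^2\le1/\nu\big\}.$$

**Theorem 2.** *(a) For arbitrary strategies, $\hat\theta$ is unbiased, $\omega\le\nu^{-1/2}$, and $\hat R_\nu\le4[\omega+\kappa(L)]$. If the coalition makes at most $d$ moves in a play, each among at most $b$ actions, then*

$$\hat R_\nu\le \frac2{\sqrt\nu}+\frac{2b^{d/2}}{\nu}. \tag{3.5}$$

*(b) There is a universal constant $C$ such that, in every game and for every strategy profile in which the members of $S$ are standard,*

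$$R_\nu\le\hat R_\nu\le4[\omega+\kappa(L)]\le C^k(\log_22\nu)^{k-1}R_\nu . \tag{3.6}$$

The proof is in Appendix C.

For $k=1$, all four quantities in (3.6) agree up to a universal constant, which does not depend on the depth or size of the game. Thus knowing the opponents' strategies, seeing their private information, and allowing bias together improve the worst-case risk by at most a constant factor.

## 4 Analysis of games with a random deal

Bound (3.5) does not involve the number of information states. To estimate a card player's own component to accuracy $\varepsilon$, it suffices to record $O(\varepsilon^{-2}+b^{d/2}/\varepsilon)$ hands, however many card combinations the player might see.

The component of chance is different. Suppose chance makes one initial move, uniform over $m\ge2$ deals. Then $K^{\mathrm c}=m\mathbb 1[\text{same deal}]$, and Appendix C.2 shows that

$$R_\nu\ge\max\Big\{\frac1{12\sqrt\nu},\ \frac1{200}\min\Big(1,\frac{\sqrt m}{\nu}\Big)\Big\}. \tag{4.1}$$

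In particular, the order of (3.5) cannot be improved in general, apart from truncating it at a constant.

The nine-card deal of heads-up hold'em has $m\approx5.6\times10^{13}$, so $\sqrt m\approx7.5\times10^6$. The study in [1] used about $1.5\times10^5$ hands. At that sample size, accuracy has to come from assumptions about how outcomes depend on cards, such as those built into its neural network. This does not show that its estimates are wrong, since our lower bound leaves the rewards unrestricted.

The interaction terms also account for an example that [1] raises as a limitation. When a uniform player faces uniform chance at Rock Paper Scissors, both individual components vanish. Formula (3.3) gives $\iota_{\{1,\mathrm c\}}=2/3$, which is all of the variance.

## 5 A game in which the logarithm appears

The game $\mathrm{Bits}(k,d,b)$ has $k$ players, who act one after another for $d$ rounds each. In each round chance shows the current player a fair bit, and the player picks uniformly among $b$ actions. Players see only their own bits and actions. The coalition consists of all $k$ players.

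**Theorem 3.** *(a) For every $k\ge2$ there are $c_k>0$ and instances of this game, with $\nu\to\infty$, for which*

$$\hat R_\nu\ge c_k\Big(\frac{\log\nu}{\log\log\nu}\Big)^{k-1}R_\nu .$$

*(b) There are games and sample sizes, with $S$ a single player who uses a behavioral strategy but lacks perfect recall, along which $R_\nu\to0$ while $\hat R_\nu\ge1/4$.*

Details are in Appendix D.

## 6 Discussion

Perfect recall enters our results in two places. It makes $K^i$ a function of a lowest common ancestor, which yields the algorithm. It also arranges the large values of $K^i$ into nested blocks, which yield the lower bound. By Theorem 3(b), the optimality of (3.4) is not a general property of unbiased quadratic estimators.

The results have three limits. The lower bounds use noisy rewards, or equivalently a hidden final move. The estimator requires the coalition's own action probabilities, which are available for chance and for programs but usually not for people. Finally, for $k\ge2$ we have not determined whether a biased estimator that is ignorant of the opponents can remove the logarithmic factor.

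## A Derivation of the formulas

Put $X^i_z=I^i_z/\eta^i(z)$, so that $EX^i_z=1$ and $E(X^i_zX^i_{z'})=K^i(z,z')$. By independence,

$$E(Y|\mathbf A^S)=\sum_z\eta(z)r(z)\prod_{i\in S}X^i_z .$$

The second moment of this sum is $E[YY'K(Z,Z')]$. Subtracting $(EY)^2=E(YY')$ gives the first formula in (3.1).

The same formula holds for every subset of $S$. The expansion $K-1=\sum_{\emptyset\neq T\subseteq S}\prod_{i\in T}(K^i-1)$ therefore gives the second formula. Its right side is the second moment of $\sum_z\eta(z)r(z)\prod_{i\in S}(X^i_z-1)$, so it is nonnegative.

Now let $i$ be standard. By perfect recall, the information states of $i$ common to $z$ and $z'$ form an initial segment of both histories. If the actions differ at the last of them, then $I_z^iI_{z'}^i=0$. Otherwise the probability of selecting both histories is $\eta^i(z)\eta^i(z')/\eta^i(\sigma)$, where $\sigma$ is the last common sequence. This proves (3.2).

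Next define

$$L_u(z,z')=\sum_a\frac{\pi^i(a|u)}{\eta^i(u)}\xi_{ua}(z)\xi_{ua}(z')=\sum_a\frac{\mathbb 1_{ua}(z)\mathbb 1_{ua}(z')}{\eta^i(ua)}-\frac{\mathbb 1_u(z)\mathbb 1_u(z')}{\eta^i(u)} .$$

The sum over $u$ telescopes along the common segment, so $K^i-1=\sum_uL_u$. Substituting into (3.1) gives (3.3).

We record two consequences. Regard a kernel $H$ as the operator $(Hf)(z)=E[H(z,Z')f(Z')]$ on $L^2(\eta)$. The computation above, with any function $f$ in place of $r$, gives

$$\langle f,Kf\rangle=E\big\{E[f(Z)|\mathbf A^S]^2\big\},\qquad 0\le\langle f,Lf\rangle\le\|f\|_2^2 . \tag{A.1}$$

In particular $EK=1$, and the eigenvalues of $L$ lie in $[0,1]$.

Second, for a standard player, $\eta(ua)=\eta(u)\pi^i(a|u)$. Hence

$$K^i=1+\sum_u\eta^{-i}(u)\,\Pi_u, \tag{A.2}$$

where $\Pi_u$ is the orthogonal projection onto the mean-zero combinations of the functions $\mathbb 1_{ua}$. It has rank $|\mathcal A(u)|-1$. These projections are mutually orthogonal: either two information states are never both visited, or the later one follows a single action at the earlier one.

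## B The algorithm

It suffices to evaluate

$$\sum_{p,q}\alpha_p\beta_q\prod_{i=1}^kF^i(x_p^i\wedge x_q^i) \tag{B.1}$$

for at most $N$ weighted points, each with a node in each of $k$ rooted trees of size $O(N)$. Taking the terminal histories as points, with $\alpha_z=\beta_z=\eta(z)r(z)$, gives $\theta_S+(EY)^2$. Replacing each $F^i$ by $F^i-1$ gives $\iota_S$. For (3.4), take the observed plays with weights $Y_j$ and subtract the terms $j=l$.

**One tree.** After linear preprocessing, $\wedge$ can be evaluated in constant time [17]. Suppose a list of points is given in preorder. Their nodes, together with the lowest common ancestors of consecutive entries, form a set closed under $\wedge$. One scan with a stack arranges this set as a tree. On that tree the sum equals

$$\sum_y[F(y)-F(\operatorname{parent}y)]\,\alpha(y)\beta(y),$$

where $\alpha(y)$ and $\beta(y)$ are the total weights at or below $y$, and $F$ is taken to be zero above the root. The cost is linear in the length of the list.

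**Removing a tree.** Choose a node $y$ whose deletion leaves components of at most half the size of the tree. Let $\delta(x)$ indicate that $x$ is $y$ or a descendant of $y$, and put $f(x)=F(x\wedge y)$. Then

$$F(x\wedge x')=\delta(x)f(x')+[1-\delta(x)]f(x)\delta(x')+\text{remainder}.$$

The remainder vanishes unless $x$ and $x'$ lie in the same component. It equals $F(x\wedge x')-F(y)$ in a component below $y$, and $F(x\wedge x')$ in the component above $y$.

Recursing on the components gives $F(x\wedge x')=\sum_tf_t(x)g_t(x')$. Each pair $(f_t,g_t)$ is supported on one piece of the recursion, and each node lies in the pieces of $O(\log N)$ terms. The construction costs $O(N\log N)$.

Apply this to the first $k-1$ trees. Then (B.1) becomes a sum of one-tree problems indexed by tuples of terms, with weights multiplied by the values of $f_t$ and $g_t$. Each point occurs in $O(\log^{k-1}N)$ of these problems. Sort the points once in preorder of the last tree, and form the nonempty lists by stable bucketing, one tree at a time. Every list stays in preorder, so the total cost is $O(N\log^{k-1}N)$. ∎

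## C Proof of Theorem 2

Write $R=R_\nu$. Expectations of kernels are taken over independent $Z,Z'$.

### C.1 Upper bounds

For a symmetric kernel $H$, let $\hat\theta_H$ be (3.4) with $H$ in place of $L$. Its mean is $\langle r,Hr\rangle$, so $\hat\theta$ is unbiased. Hoeffding's decomposition [5] is

$$\hat\theta_H-\langle r,Hr\rangle=\frac2\nu\sum_j\big[Y_j(Hr)(Z_j)-\langle r,Hr\rangle\big]+\Delta_H . \tag{C.1}$$

Here $\Delta_H$ averages the doubly centered version of $Y_jY_lH(Z_j,Z_l)$ over pairs, and is linear in $H$. Its summands have $L^1$ norm at most $4\|H\|_1$, have $L^2$ norm at most $\|H\|_2$, and are uncorrelated for distinct unordered pairs. Thus

$$E|\Delta_H|\le4\|H\|_1,\qquad E|\Delta_H|\le2\|H\|_2/\nu .$$

Splitting $L$ optimally and symmetrizing the two parts gives $E|\Delta_L|\le4\kappa(L)$.

The norm $\min_{f=f_1+f_2}\{\|f_1\|_1+\nu^{-1/2}\|f_2\|_2\}$ has dual norm $\max\{\|h\|_\infty,\nu^{1/2}\|h\|_2\}$. Hence we can write $Lr=f_1+f_2$ with $\|f_1\|_1+\nu^{-1/2}\|f_2\|_2\le\omega$. The first term of (C.1) then has $L^1$ norm at most $4\|f_1\|_1+2\nu^{-1/2}\|f_2\|_2\le4\omega$. This proves $\hat R_\nu\le4[\omega+\kappa(L)]$. The bound $\omega\le\nu^{-1/2}$ follows from (A.1).

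If $H$ has operator norm at most one, (C.1) also gives

$$E|\hat\theta_H-\langle r,Hr\rangle|\le2\nu^{-1/2}+2\|H\|_2/\nu. \tag{C.2}$$

Since the eigenvalues of $L$ lie in $[0,1]$,

$$\|L\|_2^2\le\operatorname{tr}L=\sum_z\eta^{-S}(z)-1 .$$

The sum is the expected number of terminal histories consistent with the outsiders' actions, which is at most $b^d$. This proves (3.5).

### C.2 Two lower bounds

We use the inequalities of Le Cam and Pinsker [18]. For data laws $P_0,P_1$, numbers $t_0,t_1$ and any estimator $\tilde\theta$,

$$E_0|\tilde\theta-t_0|+E_1|\tilde\theta-t_1|\ge|t_1-t_0|\Big(1-\sqrt{\mathrm{KL}(P_1\|P_0)/2}\Big). \tag{C.3}$$

**Lemma 4.** $\omega\le10R$.

*Proof.* Let $f,h$ attain $\omega$. Take $Y\in\{-1,1\}$ with conditional mean $r_\pm=f/2\pm h/4$. The two values of $\theta$ differ by $\langle f,Lh\rangle/2=\omega/2$. The divergence between the two samples is at most

$$\nu E\frac{(r_+-r_-)^2}{1-r_-^2}\le\frac47 .$$

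So (C.3) gives $2R\ge0.4\,\omega/2$. ∎

**Lemma 5.** *Let $\Sigma\neq0$ be a positive semidefinite kernel with $\Sigma(z,z)\le\Lambda$ for all $z$. Then*

$$100R\ge E[L\Sigma]\,\min\Big\{\frac1\Lambda,\frac1{\nu\|\Sigma\|_2}\Big\}.$$

*Proof.* After rescaling we may assume that $\Sigma(z,z')=a_z\cdot a_{z'}$ with $|a_z|\le1$ and $\|\Sigma\|_2\le1/\nu$. We must show that $E[L\Sigma]\le100R$.

Draw a standard Gaussian vector $g$ once. At each play ending in $z$, let

$$Y=\operatorname{sign}(a_z\cdot g+s_z\zeta),\qquad s_z^2=2-|a_z|^2,$$

where $\zeta$ is a fresh standard normal variable. The mean reward is $r_g(z)=2\Phi(a_z\cdot g/s_z)-1$, with $\Phi$ the normal distribution function. Put $\theta(g)=\langle r_g,Lr_g\rangle$ and $\mu=E\theta(g)$.

*Mean.* The signs of two centered jointly normal variables with correlation $\rho$ have mean product $\frac2\pi\arcsin\rho$. Therefore $\mu=\frac2\pi E[L\arcsin(\Sigma/2)]$. The Taylor coefficients of arcsine are nonnegative, and entrywise powers of $\Sigma$ are positive semidefinite. Since $L$ is also positive semidefinite, every term of the series contributes nonnegatively. The linear term alone gives $\mu\ge E[L\Sigma]/\pi$.

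*Fluctuation.* The derivative $h$ of $r_g$ in a unit direction $e$ satisfies $|h(z)|\le|a_z\cdot e|\le1$. Also

$$\|h\|_2^2\le\|E\,a_Za_Z^{\mathsf T}\|_F=\|\Sigma\|_2\le1/\nu .$$

Thus $|\nabla\theta(g)|\le2\omega$. The Gaussian Poincaré inequality $V[\theta(g)]\le E|\nabla\theta(g)|^2$ [19] gives $E|\theta(g)-\mu|\le2\omega$.

*Divergence.* Let $P_1$ be the law of the data averaged over $g$. Let $P_0$ be the law with independent fair signs as outcomes, under which $\theta=0$. Given the histories, the outcomes under $P_1$ are the signs of an $N(0,\Gamma)$ vector. Here $\Gamma$ has unit diagonal and off-diagonal entries $\Sigma(Z_j,Z_l)/2$, and $\Gamma\succeq I/2$. Under $P_0$ they are the signs of an $N(0,I)$ vector.

The divergence between these Gaussians is $\frac12\sum[x-\log(1+x)]$, summed over the eigenvalues $x$ of $\Gamma-I$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, and taking signs cannot increase divergence,

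$$\mathrm{KL}(P_1\|P_0)\le\tfrac12E\|\Gamma-I\|_F^2\le\tfrac18\nu^2\|\Sigma\|_2^2\le\tfrac18 .$$

Now (C.3) gives $2R+2\omega\ge3\mu/4$. With Lemma 4, $E[L\Sigma]\le\frac{4\pi}3\cdot22R\le100R$. ∎

To obtain (4.1), apply Lemma 5 to $\Sigma=\mathbb 1[\text{same deal}]$, for which $\|\Sigma\|_2=m^{-1/2}$ and $E[L\Sigma]=1-1/m$. For the other term, let $f=\pm1$ split the deals as evenly as possible and take $h=f/\sqrt\nu$. Then $\omega\ge8/(9\sqrt\nu)$, and Lemma 4 applies.

### C.3 Blocks from the information trees

Assume now that the members of $S$ are standard. It remains to bound $\kappa(L)$ in terms of $R$. We use that $\kappa$ is a norm and is monotone in the entrywise absolute value.

For a sequence $\sigma$ of player $i$, let $w(\sigma)=1/\eta^i(\sigma)$. This is nondecreasing along paths. For an integer $j\ge0$, let $\partial^i_j$ be the set of sequences that are the first on their path to satisfy $w\ge2^j$.

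Fix a vector $\mathbf j=(j_i)_{i\in S}$ of nonnegative integers, and write $|\mathbf j|=\sum_ij_i$. Each choice of $\sigma_i\in\partial^i_{j_i}$, $i\in S$, defines a *cell* $G$, the set of histories passing through all the $\sigma_i$. The cells are disjoint, so

$$B_{\mathbf j}(z,z')=\sum_G\mathbb 1_G(z)\mathbb 1_G(z')$$

is positive semidefinite with values in $\{0,1\}$.

The variable $P(Z\in G|\mathbf A^S)$ has mean $\eta(G)$. It vanishes unless the coalition selects every action up to the $\sigma_i$, an event of probability $\prod_i1/w(\sigma_i)$. By (A.1) and Cauchy–Schwarz,

$$\langle\mathbb 1_G,K\mathbb 1_G\rangle\ge\eta(G)^2\prod_iw(\sigma_i). \tag{C.4}$$

Summing over cells,

$$E[KB_{\mathbf j}]\ge2^{|\mathbf j|}EB_{\mathbf j},\qquad\text{and so}\qquad E[LB_{\mathbf j}]\ge\tfrac12E[KB_{\mathbf j}]\quad\text{if }|\mathbf j|\ge1. \tag{C.5}$$

For a pair of histories let $J_i=\lfloor\log_2w(\sigma)\rfloor$, where $\sigma$ is their last common sequence of player $i$. Then $B_{\mathbf j}=\mathbb 1[\mathbf j\le\mathbf J]$, and $K<2^{|\mathbf J|+k}$ by (3.2).

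Split $L=L'+L''$, where $L'=L\,\mathbb 1[K<2^k]$ and $L''=L\,\mathbb 1[K\ge2^k]$.

**Small values.** Let $p=P(K=0)$. Each value of $K$ is zero or at least one, and $EL=0$, so $\|L\|_1=2p$. If $p=0$ then $L=0$ and there is nothing to prove. Since $|L'|\le2^k$,

$$\kappa(L')\le\min\big\{2p,\sqrt{2^{k+1}p}/\nu\big\}\le2^k\min\{p,\sqrt p/\nu\}.$$

Choose $i$ with $P(K^i=0)\ge p/k$. Let $B$ be the kernel $B_{\mathbf j}$ with $j_i=1$ and all other entries zero, and put $s=\sum_{\sigma\in\partial^i_1}w(\sigma)\eta(\sigma)^2$. By (C.4),

$$\|B\|_2^2=EB\le s/2,\qquad E[LB]\ge s/2 .$$

If $K^i=0$, the two plays take different actions at some information state $u$. There are two cases.

- If $\eta^i(u)\le1/2$, the plays share a sequence in $\partial^i_1$. This has probability at most $EB\le s/2$.
- Otherwise one of the two actions, say $a$, has $\pi^i(a|u)\le1/2$, and so $ua\in\partial_1^i$. This has probability at most
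$$2\sum_{ua\in\partial^i_1}\eta(ua)\eta(u)=2\sum_{ua\in\partial^i_1}\frac{\eta(ua)^2}{\pi^i(a|u)}\le2s .$$

Hence $p\le3ks$. Lemma 5 applied to $B$ gives $200R\ge\min\{s,\sqrt s/\nu\}$. Therefore

$$\kappa(L')\le600\,k\,2^kR. \tag{C.6}$$

**Large values.** Let $W=K\mathbb 1[K\ge2^k]$, so that $0\le L''\le W$. We may assume that $W$ is not identically zero. For $M>0$ put

$$\beta(M)=E[W\min(W/M,1)].$$

This function is positive, continuous, nonincreasing and at most $EK=1$, and $M\beta(M)$ is nondecreasing. So there is $M_*\le\nu^2$ with $\beta_*:=\beta(M_*)=M_*/\nu^2$. Splitting $W$ according to whether it exceeds $M_*$ gives

$$\kappa(L'')\le\beta_*+\sqrt{M_*\beta_*}/\nu=2\beta_* .$$

Let $M=2^\ell$ be the least power of two that is at least $\max(2,M_*)$. Then $\ell\le1+2\log_2\nu$ and $\beta(M)\ge\beta_*/2$. Indeed, if $M_*\ge2$ then $M\le2M_*$. If $M_*<2$ then $\beta(M)=\beta_*=EW$, because the nonzero values of $W$ are at least $2$.

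Define

$$\Sigma=\sum_{1\le|\mathbf j|\le\ell}2^{|\mathbf j|-\ell}B_{\mathbf j},\qquad \tau=E[K\Sigma],\qquad\Lambda=2(\ell+1)^{k-1}.$$

At most $(t+1)^{k-1}$ vectors have $|\mathbf j|=t$. Hence $\sum_{|\mathbf j|\le t}2^{|\mathbf j|}\le\Lambda2^t$ for $t\le\ell$, and in particular $\Sigma\le\Lambda$.

Expand $\Sigma^2$, and bound each product $B_{\mathbf j}B_{\mathbf j'}$ by the factor whose index has the larger sum. With (C.5), this gives

$$\|\Sigma\|_2^2\le2\Lambda\sum_{1\le|\mathbf j|\le\ell}4^{|\mathbf j|-\ell}EB_{\mathbf j}\le\frac{2\Lambda\tau}M\le\frac{\Lambda^2\tau}M,\qquad E[L\Sigma]\ge\frac\tau2 .$$

Where $W>0$ we have $|\mathbf J|\ge1$. Choosing $\mathbf j\le\mathbf J$ with $|\mathbf j|=\min(|\mathbf J|,\ell)$ shows that there

$$\Sigma\ge\min(2^{|\mathbf J|}/M,1)\ge2^{-k}\min(W/M,1).$$

Hence $\tau\ge2^{-k}\beta(M)\ge2^{-k-1}\beta_*$. Since $M/\nu^2\ge\beta_*$, Lemma 5 gives

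$$100R\ge\frac1{2\Lambda}\min\Big\{\tau,\frac{\sqrt{M\tau}}\nu\Big\}\ge\frac{\beta_*}{2^{k+2}\Lambda}.$$

Thus

$$\kappa(L'')\le1600\cdot2^k\,(2\log_22\nu)^{k-1}R. \tag{C.7}$$

Adding (C.6), (C.7) and Lemma 4 proves (3.6). ∎

## D Details for the game Bits

Fix $\ell\ge1$. Let $n_t$ be the number of vectors in $\{0,\dots,d\}^k$ with sum $t$. Set

$$\bar n=\sum_{t\le\ell+1}n_t,\qquad b=8\bar n^2,\qquad \nu=\Big\lceil\sqrt{\bar n(2b)^\ell}\Big\rceil .$$

Then $\nu\ge4^\ell$, $\nu^2\le4\bar n(2b)^\ell$, and

$$\sum_{t\le\ell}n_t(b/2)^t\le4^{-\ell}\nu^2 . \tag{D.1}$$

**The minimax risk.** Each player has $2^jb^{j-1}$ information states in round $j$, all with $\eta^{-i}(u)=2^{-j}$. By (A.2), the nonzero eigenvalues of $K^i$ on that player's part of the history are $2^{-j}$ for $0\le j\le d$, with multiplicities at most $(2b)^j$.

The $k$ parts are independent, so $K$ is the tensor product of these operators. The nonzero eigenvalues of $L$ are therefore $2^{-t}$ for $t\ge1$, with multiplicities at most $n_t(2b)^t$.

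Let $H$ be the spectral part of $L$ with $t\le\ell$. Then $\hat\theta_H$ has bias at most $2^{-\ell-1}$, and $\|H\|_2\le2^{-\ell}\nu$ by (D.1). By (C.2),

$$R_\nu\le5\cdot2^{-\ell}. \tag{D.2}$$

**The risk of $\hat\theta$.** Take $Y\equiv1$, so that $\theta=0$. For two independent plays, let $Q_i$ be the length of the common prefix of player $i$'s two bit strings, and let $Q=\sum_iQ_i$. The $Q_i$ are independent, with $P(Q_i\ge j)=2^{-j}$ for $j\le d$. Hence

$$n_t2^{-t-k}\le P(Q=t)\le P(Q\ge t)\le n_t2^{-t}.$$

Given the first play and the bits of the second, $K$ equals $b^Q$ with probability $b^{-Q}$ and is zero otherwise.

Let $K_0=K\mathbb 1[Q\le\ell]$. Then $E[K_0(z,Z')]=P(Q\le\ell)$ for every $z$, so the linear term in (C.1) vanishes for $H=K_0$. Also $\|K_0\|_2^2=E(b^Q\mathbb 1[Q\le\ell])\le4^{-\ell}\nu^2$ by (D.1). Therefore

$$E|\hat\theta_{K_0}-P(Q\le\ell)|\le2^{1-\ell}.$$

The probability that $K\ne K_0$ for some pair in the sample is at most

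$$\frac{\nu^2}2\,b^{-\ell-1}\,\bar n\,2^{-\ell-1}\le\frac{\bar n^2}b=\frac18 .$$

Outside this event, $\hat\theta=\hat\theta_{K_0}-1$. It follows that

$$\hat R_\nu\ge\tfrac78P(Q>\ell)-2^{1-\ell}. \tag{D.3}$$

**Part (a).** Fix $k\ge2$ and take $d=\ell+1$. Then $n_{\ell+1}=\binom{\ell+k}{k-1}$. By (D.2) and (D.3), $\hat R_\nu/R_\nu$ is at least a constant times $\ell^{k-1}$ for large $\ell$. Since $\bar n\le(\ell+2)^k$, we have $\ell\le\log_2\nu=O(\ell\log\ell)$. So $\ell$ is at least a constant times $\log\nu/\log\log\nu$. All these constants depend only on $k$.

**Part (b).** Take $d=1$ and $k=2\ell+1$. Then $Q$ is binomial and $P(Q>\ell)=1/2$. For $\ell\ge4$, (D.3) gives $\hat R_\nu\ge1/4$, while (D.2) tends to zero. Finally, assign all $k$ roles to one player, keeping the same information states. This player uses a behavioral strategy and lacks perfect recall, and $K$, $\theta$ and both risks are unchanged. ∎
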